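# Limits of local equivalent transformations for labelling problems with hard constraints

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Schlesinger and Flach describe all equivalents of a labelling problem with finite weights by local transformations. We determine how far this description extends when some label combinations are forbidden by constraints from a fixed finite language.

If the language is preserved by an idempotent cyclic operation, every equivalence is a sum of exchanges between two weight functions. For pairwise weights an exchange involves at most four pixels, and four cannot in general be replaced by three. Equivalence is then recognised in polynomial time.

For every other language which allows a label to be prescribed, transformations on Ω(N/log N) of the N pixels are needed, even for weights on single pixels. This lower bound uses no complexity assumption.

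## 1. FORMULATION OF THE EQUIVALENCE PROBLEM

Fix a finite label set $K$ and a finite set $\Gamma$ of relations on $K$, called the *language*. A *problem* over $\Gamma$ consists of:

- a set $T$ of $N$ pixels;
- constraints, each requiring the labels of a tuple of pixels to belong to a relation of $\Gamma$;
- weights $g_i:K^{S_i}\to\mathbb R$ with *scopes* $S_1,\dots,S_M\subseteq T$.

The weights have *arity* $r$ if all $|S_i|\le r$. A labelling $x\in K^T$ is *admissible* if it satisfies the constraints. We write $A$ for the set of admissible labellings, $x_S$ for the restriction of $x$ to $S$, and $A_S=\{x_S:x\in A\}$. Put

$$F(x)=\sum_{i=1}^M g_i(x_{S_i}),\qquad x\in K^T. \tag{1}$$

The *quality* of $x$ is $F(x)$ if $x\in A$, and $-\infty$ otherwise. Two problems on $T$ are *equivalent* if they give every labelling the same quality. By adding zero weights we may assume that they have the same scopes.

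Schlesinger and Flach [12] solve a problem with $r=2$ by searching among its equivalents. The search rests on their Theorem 1: on a connected neighbourhood graph, all equivalents arise by moving functions of one pixel between the pairs containing that pixel.

This theorem needs finite qualities, whereas the stereovision model of [12] has hard constraints $|x_t-x_{t'}|\le\Delta_{tt'}$. For example, take $K=\{0,1\}$ and three pixels with $\Delta_{12}=0$ and $\Delta_{13}=\Delta_{23}=1$. Adding $x_1x_3-x_2x_3$ gives an equivalent problem. Yet the change $x_1x_3$ on the unrestricted pair $\{1,3\}$ is not a sum of functions of single pixels. We ask for which languages some local description of equivalence survives.

Earlier results come from two directions. The first is the study of labelling problems. The description for finite weights is reviewed by Werner [14]. Kolmogorov, Krokhin and Rolínek [10] treat hard constraints by removing unusable labels before applying linear programming, but their subject is optimisation and not the class of equivalents.

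The second is the ideal membership problem, which asks whether a polynomial of bounded degree vanishes on $A$. It was classified for two labels by Mastrolilli and Bharathi [11, 3]. For larger label sets, polynomial algorithms were obtained for languages preserved by particular operations, including semilattice operations, the dual discriminator and the affine operations of abelian groups [3, 6, 7]. Our description gives an algorithm for every language with an idempotent cyclic operation, which includes all of these. We know of no earlier result of this generality.

## 2. DESCRIPTION OF EQUIVALENT PROBLEMS

### 2.1. Order of a transformation

An *identity of order $m$* is a function $K^T\to\mathbb R$ which depends on at most $m$ pixels and vanishes on $A$. Consider two problems with the same set $A$ and with sums $F^1,F^2$ of the form (1). They are *$m$-equivalent* if $F^2-F^1$, as a function on all of $K^T$, is a sum of identities of order $m$.

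This definition covers any sequence of steps, each of which changes the weights inside a set of $m$ pixels and preserves all qualities. The steps may create auxiliary weights, the $m$ pixels may be far apart, and the validity of a step may depend on all the constraints. Equivalent problems are always $N$-equivalent.

### 2.2. Taylor languages

An operation $c:K^p\to K$, $p\ge2$, will be called *cyclic* if

$$c(a,\dots,a)=a,\qquad c(a_1,a_2,\dots,a_p)=c(a_2,\dots,a_p,a_1). \tag{2}$$

It *preserves* a relation if, applied coordinatewise to any $p$ tuples of the relation, it gives a tuple of the relation. A language is *Taylor* if some cyclic operation preserves all its relations. The stereovision constraints are an example, with $c=\min$.

A *pin* is a constraint $x_t=a$. Adding pins to a Taylor language leaves it Taylor. We use three known facts.

**(F1)** A Taylor language is preserved by a cyclic operation of arity $p$ for every prime $p>|K|$ (Barto and Kozik [1]).

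**(F2)** For a fixed Taylor language, the existence of an admissible labelling is decidable in polynomial time, also in the presence of pins (Bulatov [4], Zhuk [15]).

**(F3)** If $\Gamma$ is not Taylor, there are a set $B\subseteq K$ and a surjection $\pi:B\to\{0,1\}$ with the following property. For every relation $P\subseteq\{0,1\}^s$, its preimage in $B^s$ is definable by an existentially quantified conjunction of constraints from $\Gamma$, pins and equalities ([1, 5]; see also [2]).

### 2.3. Exchanges between two weights

A function on $A$ is *shared* by $S_i$ and $S_j$ if it is determined by $x_{S_i}$ and is also determined by $x_{S_j}$. Adding it to $g_i$ and subtracting it from $g_j$ preserves all qualities.

When there are no constraints, the shared functions are just the functions of $x_{S_i\cap S_j}$. The following theorem therefore extends Theorem 1 of [12].

**Theorem 1.** Let $\Gamma$ be Taylor. Two problems over $\Gamma$ with the same set $A$ and with weights $(g_i^1)$, $(g_i^2)$ are equivalent if and only if there are real functions $\varphi_{ij}$, $i\ne j$, shared by $S_i$ and $S_j$, such that

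$$\varphi_{ij}=-\varphi_{ji},\qquad g_i^2(x_{S_i})-g_i^1(x_{S_i})=\sum_{j\ne i}\varphi_{ij}(x)\quad\text{for all } i \text{ and all } x\in A. \tag{3}$$

In particular, equivalent problems over $\Gamma$ with weights of arity $r$ are $2r$-equivalent.

**Proof.** Summing (3) over $i$ proves sufficiency. For necessity we may assume $A\ne\emptyset$. Given a field $\mathbb F$, let $V_i$ be the space of functions $A\to\mathbb F$ determined by $x_{S_i}$. We need the following statement for $\mathbb F=\mathbb R$.

> $(*)$ If $f_i\in V_i$ and $\sum_i f_i=0$, then $f_i=\sum_{j\ne i}\varphi_{ij}$ for some $\varphi_{ij}=-\varphi_{ji}\in V_i\cap V_j$.

We first prove it for $\mathbb F=\mathbb F_p$, where $p>|K|$ is prime.

*Step 1: a multiplication.* Take a cyclic operation $c$ of arity $p$ from (F1). It acts coordinatewise on $A$ and on every $A_S$. Let $E$ be the vector space over $\mathbb F_p$ with basis $\{\delta_x:x\in A\}$. Define a multilinear map $C:E^p\to E$ by

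$$C(\delta_{x^1},\dots,\delta_{x^p})=\delta_{c(x^1,\dots,x^p)}.$$

For $u=\sum_x u(x)\delta_x$ we have

$$C(u,\dots,u)=\sum_{(x^1,\dots,x^p)\in A^p}u(x^1)\cdots u(x^p)\,\delta_{c(x^1,\dots,x^p)}.$$

Since $p$ is prime, a nonconstant tuple has $p$ distinct cyclic shifts. By (2) they give equal terms, whose sum is zero. A constant tuple gives $u(x)^p\delta_x=u(x)\delta_x$. Hence

$$C(u,\dots,u)=u\qquad\text{for all }u\in E. \tag{4}$$

*Step 2: distributivity.* Call a subspace $I\subseteq E$ an *ideal* if $C(u_1,\dots,u_p)\in I$ whenever at least one argument lies in $I$. Sums and intersections of ideals are ideals.

We now argue as one does for ideals of a von Neumann regular ring. Let $I,J,J'$ be ideals, and let $u=v+v'\in I$ with $v\in J$ and $v'\in J'$. By (4),

$$u=C(v,u,\dots,u)+C(v',u,\dots,u)\in(I\cap J)+(I\cap J').$$

Thus $I\cap(J+J')=(I\cap J)+(I\cap J')$. The lattice of ideals is distributive, so sum also distributes over intersection.

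Let $I_i$ be the kernel of the linear map $\delta_x\mapsto\delta_{x_{S_i}}$. Restriction to $S_i$ commutes with $c$, so $I_i$ is an ideal. Consequently,

$$I_M+\bigcap_{i<M}I_i=\bigcap_{i<M}(I_M+I_i).$$

Under the pairing $\langle f,u\rangle=\sum_x f(x)u(x)$, the annihilator of $I_i$ is $V_i$. Taking annihilators gives

$$V_M\cap\sum_{i<M}V_i=\sum_{i<M}(V_M\cap V_i). \tag{5}$$

*Step 3: induction on $M$.* For $M=1$, statement $(*)$ is immediate. For $M>1$, the function $f_M$ lies in the left side of (5). Hence $f_M=\sum_{i<M}\varphi_{Mi}$ with $\varphi_{Mi}\in V_M\cap V_i$. The functions $f_i+\varphi_{Mi}\in V_i$, $i<M$, have sum zero. Apply the induction hypothesis to them and put $\varphi_{iM}=-\varphi_{Mi}$. This proves $(*)$ over $\mathbb F_p$.

*Step 4: passage to the reals.* Over any field consider the maps

$$\bigoplus_{i<j}(V_i\cap V_j)\xrightarrow{\ \alpha\ }\bigoplus_iV_i\xrightarrow{\ \beta\ }\mathbb F^A.$$

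Here $\alpha(\varphi)_i=\sum_{j\ne i}\varphi_{ij}$, with $\varphi_{ji}=-\varphi_{ij}$, and $\beta$ is summation. Since $\beta\alpha=0$, statement $(*)$ is equivalent to

$$\operatorname{rank}\alpha+\operatorname{rank}\beta=\sum_i|A_{S_i}|. \tag{6}$$

A basis of $V_i$ is formed by the indicators of the classes of the relation "agree on $S_i$". A basis of $V_i\cap V_j$ is formed by the indicators of the classes of the transitive closure of "agree on $S_i$ or on $S_j$". In these bases, $\alpha$ and $\beta$ have integer matrices which do not depend on the field.

The real rank of an integer matrix equals its rank modulo every sufficiently large prime. We have proved (6) modulo all primes $p>|K|$, so (6) and $(*)$ hold over $\mathbb R$. This gives (3).

Finally, express each $\varphi_{ij}$, $i<j$, once as a function on $K^{S_i}$ and once as a function on $K^{S_j}$, with zero values outside $A_{S_i}$ and $A_{S_j}$. The difference of the two expressions is an identity of order $2r$. Subtract all these differences from $F^2-F^1$. By (3), what remains is a sum of identities, one on each $S_i$. ■

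### 2.4. Recognition of equivalence and the least potential

For $A\ne\emptyset$, define the *potential* of a problem as

$$\Phi=\sum_i\max_{a\in A_{S_i}}g_i(a).$$

This is the upper bound on quality used in [12], with unusable label combinations discarded. Theorem 1 allows it to be minimised over all equivalents with the given scopes.

**Theorem 2.** Fix a Taylor language and an arity $r$. For problems with rational weights, the following can be done in polynomial time:

(a) decide whether two problems are equivalent and, if they are not, find a labelling on which their qualities differ;

(b) given a problem with $A\neq\emptyset$, find one of least potential among its equivalents with the same scopes.

**Proof.** Equivalence is decided as follows.

1. For each constraint of either problem and each assignment violating it, test by (F2) whether the assignment extends to an admissible labelling of the other problem. The admissible sets coincide exactly when no such assignment extends.
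2. If they coincide, compute all the sets $A_{S_i\cup S_j}$ by (F2). Each needs at most $|K|^{2r}$ tests.
3. Regard $A_{S_i\cup S_j}$ as the edge set of a bipartite graph with sides $A_{S_i}$ and $A_{S_j}$. A shared function is specified by one number for each connected component.
4. Solve (3) for these numbers. There is one linear equation for each $i$ and each $a\in A_{S_i}$.

Theorem 1 shows that the answer is correct. If the problems are not equivalent, pin the pixels one at a time in both, each time choosing a label which keeps them inequivalent. This proves (a).

For (b), use the same unknowns and minimise $\sum_i h_i$ subject to

$$h_i\ge g_i(a)+\sum_{j\ne i}\varphi_{ij}(a),\qquad a\in A_{S_i},\quad i=1,\dots,M.$$

This linear program has polynomial size. It is feasible, and it is bounded below by the quality of any admissible labelling. By Theorem 1 it ranges over all the required equivalents. ■

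A polynomial of degree $d$ is a sum of weights of arity $d$. Comparing it with zero gives the result on ideal membership announced in Section 1.

**Corollary.** Fix a Taylor language on $K\subset\mathbb Q$ and a degree $d$. Whether a given rational polynomial of degree at most $d$ vanishes on all solutions of a given system of constraints is decidable in polynomial time. ■

## 3. THE ORDER 2r CANNOT BE REDUCED

Both lower bounds use the following standard device.

**Lemma 1.** Suppose that a probability distribution $\mu_S$ on $A_S$ is given for every $S\subseteq T$ with $|S|\le m$, and that $\mu_{S'}$ is the marginal of $\mu_S$ whenever $S'\subseteq S$. Then there is a linear functional $L$ on the functions $K^T\to\mathbb R$ such that $L(h)=\mathbb E_{\mu_S}h$ whenever $h$ depends only on $x_S$ and $|S|\le m$. In particular, $L$ vanishes on all sums of identities of order $m$.

**Proof.** Fix a label $a_0$. The products $\prod_{t\in U}[x_t=a_t]$, with $U\subseteq T$ and all $a_t\ne a_0$, form a basis of the functions on $K^T$. Those with $U\subseteq S$ span the functions of $x_S$. Define $L$ on a product as its expectation under $\mu_U$ if $|U|\le m$, and as zero otherwise. Agreement of the marginals gives the claim. ■

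**Theorem 3.** For every $r\ge1$ there are a Taylor language of binary relations on $2^r$ labels and a problem over it, with weights of arity $r$, such that:

- every admissible labelling has quality zero;
- every $(2r-1)$-equivalent problem with weights of arity $r$ has potential at least one.

Thus the problem is equivalent, but not $(2r-1)$-equivalent, to the one with zero weights.

**Proof.** Take $K=\{0,1\}^r$. There are $r$ row pixels and $r$ column pixels. For all $i,j$, require bit $j$ of row $i$ to equal bit $i$ of column $j$. Admissible labellings correspond to binary $r\times r$ matrices. The constraints are preserved by bitwise minimum, so the language is Taylor.

Let $\rho\in\{0,1\}$ be the parity of all the bits in the row pixels, and let $\kappa$ be the same parity for the column pixels. The sum $F=\kappa-\rho$ consists of two weights of arity $r$ and vanishes on $A$.

Let $|S|\le2r-1$. If $S$ contains all the columns, let $\mu_S$ be induced by a uniformly random matrix of odd parity. Otherwise use a uniformly random matrix of even parity.

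The marginals can disagree only for $S'\subset S$ where $S$ contains all the columns and $S'$ does not. In that case $S$ omits a row, so $S'$ omits a row and a column. Flipping the entry at their intersection shows that the two parities induce the same distribution on $S'$.

Lemma 1 therefore applies, and $L(F)=1-0=1$. Every $(2r-1)$-equivalent problem has $L(F')=1$. If its weights have arity $r\le 2r-1$, its potential is at least $L(F')$. ■

For $r=2$ this example has four pixels and four labels. It has a trivial equivalent in the sense of [12], but transformations on three pixels cannot reach one.

## 4. AN EQUIVALENCE WITH NO LOCAL DERIVATION

We now construct constraints under which exactly one of $n$ pixels has label 1, although this fact is not a sum of local identities. The construction combines two known tools: Tseitin's parity constraints on an expander, as used by Grigoriev [8], and the pruning of an expander after faults, as used by Upfal [13].

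There are a constant $D$ and, for every power of two $\ell$, a $D$-regular multigraph $H_\ell$ on $\ell$ vertices whose second eigenvalue, if $\ell>1$, is at most $D/16$. Loops are allowed. Such graphs are obtained from the Margulis graphs [9, Section 8] by doubling vertices or edges and taking a fixed power. If $a(u,v)$ is the adjacency matrix, every vertex set $X$ satisfies

$$e(X):=\sum_{u,v\in X}a(u,v)\le D|X|\left(\frac{|X|}{\ell}+\frac1{16}\right). \tag{7}$$

Call a vertex set $W$ *dense* if $\sum_{v\in W}a(u,v)\ge3D/4$ for every $u\in W$. The empty set is dense.

**Lemma 2.** (a) A nonempty dense set has more than $\ell/2$ vertices and induces a connected subgraph.

(b) For every vertex set $Q$ there is a dense set which is disjoint from $Q$ and omits at most $11|Q|$ vertices.

**Proof.** (a) By (7), a nonempty dense set has at least $11\ell/16$ vertices. Each of its connected components is dense too, so there is only one.

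(b) If $Q=\emptyset$, take all the vertices. Otherwise start with $X=Q$, and repeatedly add a vertex having more than $D/4$ edges into $X$. If the process stops with $|X|<2|Q|$, take the complement of $X$.

If it reaches $|X|=2|Q|$, then $e(X)>D|Q|/2=D|X|/4$. By (7), $|X|>3\ell/16$. Hence $\ell<11|Q|$, and the empty set will do. ■

Let $n\ge2$ be a power of two. Number the vertices of $H_n$ by $1,\dots,n$. Halve this interval repeatedly, obtaining *blocks* of sizes $n/2,n/4,\dots,1$. The two halves of an interval are *siblings*. Each block $U$ carries its own copy of $H_{|U|}$.

We use labels $0,1$ and the following pixels: $d_v$ for each vertex $v$; $y_e$ for each edge $e$ of $H_n$ which is not a loop; and $w_{U,v}$ for each block $U$ and each $v\in U$. The constraints are:

1. For each $v$, $\ d_v+\sum_{e\ni v}y_e\equiv[v=1]\pmod 2$.
2. For each $U$ and $v\in U$, $\ d_v\le w_{U,v}$.
3. For each $U$, the set $\{v:w_{U,v}=1\}$ is dense in the copy of $H_{|U|}$. This is one constraint for each $v\in U$.
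4. For siblings $U,U'$ and each position $i$, the $i$-th pixels of $w_U$ and $w_{U'}$ are not both 1.

There are $O(n\log n)$ pixels and constraints. Each constraint involves at most $D+1$ pixels.

**Theorem 4.** For these constraints $A\neq\emptyset$, and the function

$$f=\sum_{v=1}^n d_v-1$$

vanishes on $A$. It is not a sum of identities of order $m$ if $1\le m<n/11$.

**Proof.** Summing constraints 1 shows that $\sum_v d_v$ is odd. Suppose $d_u=d_v=1$ with $u\ne v$. Take siblings $U\ni u$ and $U'\ni v$. By constraints 2 and 3 and Lemma 2(a), each of $w_U$ and $w_{U'}$ has ones in more than half of its positions. This violates constraint 4. Hence $f=0$ on $A$.

Let $Y_v$ be the set of labellings which satisfy constraints 1, have $d_u=[u=v]$, and have $w=0$. It is nonempty: take for $y$ the indicator of a path from $1$ to $v$. Its members are not admissible, but they become admissible if $w_U$ is set to all ones for each block $U\ni v$. Thus $A\ne\emptyset$.

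*Choice of a vertex.* Let $S$ be a set of at most $m$ pixels. Let $Q_0$ consist of the vertices $v$ with $d_v\in S$ and of one end of each edge $e$ with $y_e\in S$. For a block $U$, put $Q_U=\{v:w_{U,v}\in S\}$. Then

$$|Q_0|+\sum_U|Q_U|\le m.$$

Lemma 2(b) gives a dense set $W_0$ in $H_n$ avoiding $Q_0$, and dense sets $W_U\subseteq U$ avoiding $Q_U$. Together they omit at most $11m<n$ vertices from their respective graphs. So there is a vertex $v^*\in W_0$ which lies in $W_U$ for every block $U\ni v^*$.

Delete from $H_n$ the vertices $v$ with $d_v\in S$ and the edges $e$ with $y_e\in S$. The subgraph induced by $W_0$ survives. By Lemma 2(a), the remaining graph has a component with more than $n/2$ vertices, and it contains $v^*$. Denote this unique component by $Z_S$.

*Local distributions.* Choose $v\in Z_S$, and let $\mu_S$ be the marginal on $S$ of the uniform distribution on $Y_v$. The choice of $v$ does not matter. Indeed, for distinct $v,v'\in Z_S$, flip $d_v$, $d_{v'}$ and the pixels $y_e$ along a path joining them in $Z_S$. This is a bijection $Y_v\to Y_{v'}$ which changes no pixel of $S$.

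If $S'\subseteq S$, then $Z_S\subseteq Z_{S'}$. Hence $\mu_{S'}$ is the marginal of $\mu_S$.

To see that $\mu_S$ is supported on $A_S$, take any member of $Y_{v^*}$. For each block $U\ni v^*$, replace $w_U$ by the indicator of $W_U$. No pixel of $S$ changes. Constraints 1–3 now hold. Constraint 4 holds because at most one of two siblings contains $v^*$.

Lemma 1 therefore applies. Since $u\notin Z_{\{d_u\}}$, we have $L(d_u)=0$ for every $u$. Thus $L(f)=-1$, and $f$ is not a sum of identities of order $m$. ■

One may instead omit the pixels $w$ and impose $d_ud_v=0$ for all $u\ne v$. The same proof applies, and there are only $O(n)$ pixels. So for one fixed language the necessary order is linear in $N$. The blocks serve to keep the number of constraints small, which is needed in the next section.

## 5. LANGUAGES WITHOUT CYCLIC OPERATIONS

**Theorem 5.** Let $\Gamma$ be a finite language which is not Taylor. Put $r=1$ if $\Gamma$ contains all pins, and $r=|K|+1$ otherwise. There is $\gamma>0$ such that, for every sufficiently large $N$, there are two equivalent problems over $\Gamma$ on $N$ pixels, with weights of arity $r$, which are not $m$-equivalent for any

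$$m\le\gamma N/\log N.$$

The two problems have the same constraints, and these are satisfiable.

**Proof.** Suppose first that $\Gamma$ contains all pins. Take the system of Section 4, with admissible set $A$. Replace each constraint by the definition of its preimage from (F3), using new pixels for the quantified variables. Eliminate equalities by merging pixels. Only finitely many definitions are needed, so the new system has $O(n\log n)$ pixels. Let $A'$ be its admissible set.

Extend $\pi$ by zero outside $B$, and let $t_v$ be the pixel representing $d_v$. Applying $\pi$ to the representing pixels maps $A'$ into $A$. Therefore

$$f'(x)=\sum_v\pi(x_{t_v})-1$$

vanishes on $A'$. It is a sum of weights of arity one. We compare the problem with these weights and the problem with zero weights.

Define a map $\Psi$ from all binary labellings of the old system to labellings of the new one. Choose $b_0,b_1\in B$ with $\pi(b_i)=i$, and replace each old label $i$ by $b_i$. For each old constraint and each assignment satisfying it, fix witnesses for its quantified variables. For violating assignments fix arbitrary values. For a merged pixel keep one of the resulting rules; on $A$ these rules agree.

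Each coordinate of $\Psi$ depends on at most $D+1$ old pixels, and $\Psi(A)\subseteq A'$. In particular, $A'\ne\emptyset$.

If $h$ is an identity of order $m\ge1$ for $A'$, then $h\circ\Psi$ is an identity of order $(D+1)m$ for $A$. Moreover,

$$f-f'\circ\Psi=\sum_v\bigl(d_v-\pi(\Psi_{t_v})\bigr)$$

is a sum of identities of order $D+2$. So if $f'$ is a sum of identities of order $m$, then $f$ is a sum of identities of order $(D+2)m$. Theorem 4 gives

$$m\ge\frac{n}{11(D+2)}.$$

Choose the largest power of two $n$ for which the new system has at most $N$ pixels. Then $n=\Omega(N/\log N)$. Pad the system with unconstrained pixels, on which $\Psi$ is constant. This proves the first case.

If $\Gamma$ does not contain all pins, carry out the construction with pins and add a pixel $s_a$ for each $a\in K$. Merge every pixel pinned to $a$ with $s_a$, and delete the pins. Replace $f'$ by

$$f'(x)\prod_{a\in K}[x_{s_a}=a].$$

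This function vanishes on the new admissible set and is a sum of weights of arity $|K|+1$. Setting $\Psi_{s_a}=a$ makes the same argument apply. ■

In the setting of Theorem 5, recognition of equivalence is also coNP-complete, by a standard reduction. A labelling with different qualities certifies inequivalence. For hardness, translate a 3-SAT formula by (F3) as above, with the constant 1 in place of $f'$. The two problems are then equivalent exactly when the formula is unsatisfiable.

## CONCLUSION

A description of equivalence by transformations of bounded order exists for all fixed arities of weights exactly when the hard constraints form a Taylor language. For such languages, exchanges between two weights suffice, and the least potential over all equivalents with the given scopes can be found in polynomial time.

For pairwise weights and languages containing all pins, the necessary order is either at most four or at least $\Omega(N/\log N)$. The value four is attained. The second bound is optimal up to its logarithmic factor, since order $N$ always suffices. Whether that factor can be removed for every non-Taylor language is left open.
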